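\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Z{\mathbb Z}
\def\M{\mathcal M}\def\PP{\mathcal P}\def\W{\mathcal W}\def\F{\mathcal F}
\def\one{\mathbf 1}\def\eps{\varepsilon}
\DeclareMathOperator{\LL}{LL}

\title{The minimal penalty for consistent model selection in affine causal
processes, and a criterion whose penalty does not depend on the memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study penalized Gaussian quasi-likelihood selection among affine causal time
series with infinite memory. Let $(\alpha_j)$ bound the Lipschitz coefficients of
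the true model, and let $b_n=1+n^{-1}(\sum_j\min(j,n)\alpha_j)^2$. We prove that a
penalty $\kappa_n=o(n)$ per parameter is consistent over the corresponding class if
and only if $\kappa_n/b_n\to\infty$. For $\alpha_j\asymp j^{-\gamma}$, BIC is
therefore consistent over the class exactly when $\gamma\ge3/2$. For
$1<\gamma<3/2$ the minimal penalty has order $n^{3-2\gamma}$, and BIC can overfit
with probability tending to one. We then modify the contrast by averaging the
unobserved past under an iteratively fitted stationary law. For every $\gamma>1$,
and more generally when $\sum_j j\alpha_j^2<\infty$, the new criterion is consistent
for all diverging penalties $\kappa_n=o(n)$, it is strongly consistent above an
explicit multiple of $\log\log n$, and the selected estimator is asymptotically
normal at rate $\sqrt n$. The noise distribution is unknown throughout.
\end{abstract}

\noindent\textbf{Keywords:} model selection, affine causal processes, consistency,
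BIC, minimal penalty, initial values.

\section{Introduction}

A penalized criterion chooses a model by weighing its fit against its number of
parameters. The price $\kappa_n$ of a parameter is $2$ for AIC \cite{Ak}, $\log n$
for BIC \cite{Sc}, and a multiple of $\log\log n$ for the criterion of Hannan and
Quinn \cite{HQ}. The criterion is \emph{consistent} if it finds the true model with
probability tending to one, and \emph{strongly consistent} if almost surely it does
so for all large $n$. For finitely many regular models with short memory,
consistency only requires $\kappa_n\to\infty$ and $\kappa_n=o(n)$. With infinite
memory, the likelihood involves values that precede the sample, and the penalty must
also cover the error made in replacing them. We determine this cost for the
following class.

\medskip\noindent\textbf{Class $\mathcal{AC}(M,f)$:} the processes that solve
\begin{equation}\label{AC}
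X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\Z,
\end{equation}
where the $\xi_t$ are i.i.d., $\E\xi_0=0$ and $\E\xi_0^2=1$.

\medskip
A linear $f$ and a constant $M$ give the AR$(\infty)$ processes. Taking $f=0$ and
$M^2$ affine in the past squares gives the ARCH$(\infty)$ processes. Stationary
solutions were constructed in \cite{DW}, and the Gaussian quasi-maximum likelihood
estimator (QMLE) was studied in \cite{BW}.

Bardet, Kamila and Kengne \cite{BKK} proved that penalized quasi-likelihood
selection is consistent in this class, under a condition that ties $\kappa_n$ to the
Lipschitz coefficients of $f$, $M$ and their derivatives. If these decay like
$j^{-\gamma}$ with $1<\gamma<2$, a penalty $n^\delta$ meets their condition when
$\delta>2-\gamma$. From this and from a simulation, they suggested that BIC may
fail. Kengne \cite{K21} then showed that BIC is strongly consistent for
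$\gamma>3/2$. In the same range he later obtained consistency for every diverging
penalty, and strong consistency above a multiple of $\log\log n$ \cite{K22}.
Covariates are treated in \cite{DK}, and efficiency and data-driven penalties in
\cite{BKK23}, again for fast enough decay. The recent paper \cite{Me} deals with a
different difficulty, loss of identifiability in least squares regression. For
$1<\gamma\le3/2$ we know of no improvement on the condition of \cite{BKK}, and of no
proof that slow decay makes BIC fail.

This leaves two questions.
\begin{enumerate}
\item For a given memory, what is the smallest consistent penalty?
\item Can the contrast be changed so that the usual penalties work whatever the
exponent $\gamma$, with no loss of precision in estimation?
\end{enumerate}

(i) Theorems \ref{th1} and \ref{th2} answer the first question by a necessary and
sufficient condition, valid for every summable sequence of Lipschitz coefficients.
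Only the memory of the true model enters it. The coefficients of the other
candidates and of the derivatives need only be summable.

(ii) Theorem \ref{th3} answers the second question positively. We average $f$ and
$M$ over a past drawn from the fitted model, driven by its own residuals, and we
refit. Each pass multiplies the bias by a factor that tends to zero.

For coefficients of order $j^{-\gamma}$ and $\kappa_n=o(n)$, the conditions for
consistency compare as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Earlier sufficient condition & Exact condition & New criterion\\
\midrule
$\gamma>3/2$ & $\kappa_n\to\infty$ \cite{K22} & $\kappa_n\to\infty$
 & $\kappa_n\to\infty$\\
$\gamma=3/2$ & $\sum_n n^{-1/2}/\kappa_n<\infty$ \cite{BKK} & $\kappa_n\to\infty$
 & $\kappa_n\to\infty$\\
$1<\gamma<3/2$ & $\sum_n n^{1-\gamma}/\kappa_n<\infty$ \cite{BKK}
 & $\kappa_n/n^{3-2\gamma}\to\infty$ & $\kappa_n\to\infty$\\
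\bottomrule
\end{tabular}
\end{center}

The effect of initial values is well known in estimation. For ARCH$(\infty)$ models,
the central limit theorem of \cite{RZ} needs faster decay than consistency does, and
\cite{JN} computes the resulting bias in fractional models. One remedy keeps only
the last terms of the contrast, at the cost of a slower rate \cite{GSS}. Another,
used for FIGARCH models in \cite{BBM}, replaces the missing squares by the sample
variance. Our construction extends this last idea to general nonlinear models, and
its iteration is in the spirit of iterated bootstrap bias correction \cite{Ku}. Its
analysis uses the coupling coefficients of Wu \cite{Wu}.

Section \ref{Def} defines the models and the two criteria. The results are stated in
Section \ref{Res} and illustrated in Section \ref{Ex}. All proofs are in Section
\ref{Pr}.

\section{Definitions and Assumptions}\label{Def}

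\subsection{Notation and assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm,
$\|g\|_\Theta=\sup_{\theta\in\Theta}|g(\theta)|$, $\LL n=\max(1,\log\log n)$ and
$\F_t=\sigma(\xi_s,\,s\le t)$. The symbol $\partial$ denotes differentiation in
$\theta$, and $\R^\infty$ is the space of finitely supported sequences.

\medskip\noindent\textbf{Assumption A$(\Psi,\Theta)$:} {\it
$\|\Psi_\theta(0)\|_\Theta<\infty$ and, for a summable sequence
$(\alpha_j(\Psi,\Theta))_{j\ge1}$,}
\[
\|\Psi_\theta(x)-\Psi_\theta(y)\|_\Theta\le\sum_{j\ge1}\alpha_j(\Psi,\Theta)\,|x_j-y_j|,
\qquad x,y\in\R^\infty .
\]
We always use the smallest coefficients, which are the Lipschitz constants in each
coordinate, and we write $\alpha_j(\Psi_\theta)=\alpha_j(\Psi,\{\theta\})$. By taking
limits of truncations, uniformly in $\theta$, $\Psi$ extends to all $x$ with
$\sum_j\alpha_j(\Psi,\Theta)|x_j|<\infty$.

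\subsection{The framework}
Let $\Theta\subset\R^d$ be compact and let $\E\xi_0^4<\infty$. We treat the two
settings of \cite{BKK} together.
\begin{itemize}
\item \emph{Case I (general processes).} $X\in\mathcal{AC}(M_{\theta^*},f_{\theta^*})$.
Put $Z_t=X_t$, $\zeta_t=\xi_t$, $S_\theta=M_\theta$ and $\ell=2$.
\item \emph{Case II (NLARCH$(\infty)$ processes).}
$X_t=\xi_t\,\widetilde H_{\theta^*}(X_{t-1}^2,X_{t-2}^2,\dots)^{1/2}$. Put
$Z_t=X_t^2$, $\zeta_t=\xi_t^2$, $S_\theta=\widetilde H_\theta$, $f_\theta=0$ and
$\ell=1$. All arguments of $S_\theta$ and all noise variables are then nonnegative.
\end{itemize}
With $\Psi^t_\theta=\Psi_\theta(Z_{t-1},Z_{t-2},\dots)$, both cases read
\begin{equation}\label{rec}
Z_t=f^t_{\theta^*}+S^t_{\theta^*}\,\zeta_t,\qquad \zeta_t^\ell=\xi_t^2,
\end{equation}
where $\theta^*\in\Theta$ is unknown. We assume that
\begin{equation}\label{contr}
\sum_j\alpha_j(f_\theta)+\|\zeta_0\|_{2\ell}\sum_j\alpha_j(S_\theta)<1
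\qquad\text{for all }\theta\in\Theta .
\end{equation}
This is the condition $\Theta\subset\Theta(4)$, respectively
$\Theta\subset\widetilde\Theta(4)$, of \cite{BKK}.

We use the following result of \cite{DW}. If $p\ge1$, $(\zeta_t)$ is any i.i.d.\
sequence in $L^p$, and
$\sum_j\alpha_j(f_\theta)+\|\zeta_0\|_p\sum_j\alpha_j(S_\theta)<1$, then the
recursion \eqref{rec} with parameter $\theta$ has exactly one solution in $L^p$ of
the form $\Phi(\zeta_t,\zeta_{t-1},\dots)$. It is stationary and ergodic. The process
$Z$ is this solution, so $Z_0\in L^{2\ell}$, and we observe $Z_1,\dots,Z_n$.

A model is a set $m\subset\{1,\dots,d\}$ of cardinality $|m|$, whose parameter set
$\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$ is not empty. The
family $\M$ of candidates contains the true model $m^*$. This means that
$\theta^*\in\Theta(m^*)$, and that $m\supset m^*$ whenever $m\in\M$ and
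$\theta^*\in\Theta(m)$.

\subsection{The Gaussian quasi-likelihood and the model selection criterion}
Let $\pi$ be a probability law on sequences $y=(y_0,y_1,\dots)$, which stand for the
unobserved $(Z_0,Z_{-1},\dots)$. Define
\[
\Psi^{t,\pi}_\theta=\int\Psi_\theta(Z_{t-1},\dots,Z_1,y_0,y_1,\dots)\,\pi(dy),\qquad
e^{t,\pi}_\theta=\frac{Z_t-f^{t,\pi}_\theta}{S^{t,\pi}_\theta},
\]
and, for a deterministic sequence $\kappa_n>0$,
\begin{equation}\label{crit}
Q_n^\pi(\theta)=\sum_{t=1}^n\Big\{\big(e^{t,\pi}_\theta\big)^\ell
+\ell\log S^{t,\pi}_\theta\Big\},\qquad
C_n^\pi(m)=\min_{\theta\in\Theta(m)}Q_n^\pi(\theta)+|m|\,\kappa_n .
\end{equation}
Let $\pi_0$ be the point mass at a fixed $u\in\R^\infty$, usually $u=0$. Then
$-\frac12Q_n^{\pi_0}$ is the usual Gaussian quasi-log-likelihood, and $C_n^{\pi_0}$
is the criterion of \cite{BKK}. We denote by $\widehat\theta(m)$ a minimizer of
$Q_n^{\pi_0}$ on $\Theta(m)$, and by $\widehat m$ a minimizer of $C_n^{\pi_0}$ on
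$\M$. All minimizers are chosen measurably, and ties are broken arbitrarily.

\subsection{A criterion with a fitted past}\label{algo}
Let $\theta\in\Theta$ and let $\nu$ be a law with $\int|z|\,\nu(dz)\le1$. Since
$\|\zeta_0\|_{2\ell}\ge1$, condition \eqref{contr} gives an integrable stationary
solution $Y$ of \eqref{rec} with parameter $\theta$ and noise law $\nu$. Let
$\Pi(\theta,\nu)$ be the law of $(Y_0,Y_{-1},\dots)$. Starting from $\pi_0$, repeat
the following steps for $k=0,1,\dots$
\begin{enumerate}
\item Take a minimizer $\theta_k$ of $Q_n^{\pi_k}$ on $\Theta$, and form the
residuals $e_{t,k}=e^{t,\pi_k}_{\theta_k}$, $1\le t\le n$.
\item Let $\nu_k$ be the empirical law of the $n$ numbers
$e_{t,k}/\max\big(1,\frac1n\sum_{s=1}^n|e_{s,k}|\big)$.
\item Put $\pi_{k+1}=\Pi(\theta_k,\nu_k)$.
\end{enumerate}
Stop after $k_n$ passes and use $\pi=\pi_{k_n}$ in \eqref{crit}. We denote the
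resulting estimators by $\widetilde\theta(m)$ and $\widetilde m$. The iteration is
run once, and the same law $\pi_{k_n}$ serves for all candidates.

\section{Asymptotic results}\label{Res}

\subsection{Assumptions required for the asymptotic study}
Put $\Lambda_\theta=(f_\theta,S_\theta,\partial f_\theta,\partial S_\theta,
\partial^2f_\theta,\partial^2S_\theta)$.

\medskip\noindent\textbf{Assumption D:} {\it $S_\theta(x)\ge s_0>0$ for all
$\theta\in\Theta$ and all $x$.}

\medskip\noindent\textbf{Assumption Reg:} {\it For each $x\in\R^\infty$, the map
$\theta\mapsto(f_\theta(x),S_\theta(x))$ is $C^2$ near $\Theta$, and
A$(\Lambda,\Theta)$ holds. The segment $[\theta^*,\theta]$ lies in $\Theta$ for all
$\theta\in\Theta$ close enough to $\theta^*$.}

\medskip\noindent\textbf{Assumption Id:} {\it If $\theta\in\Theta$ and
$(f^0_\theta,S^0_\theta)=(f^0_{\theta^*},S^0_{\theta^*})$ a.s., then
$\theta=\theta^*$.}

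\medskip\noindent\textbf{Assumption Var:} {\it If $h\in\R^d$ and
$h^\top\partial f^0_{\theta^*}=h^\top\partial S^0_{\theta^*}=0$ a.s., then $h=0$.}

\medskip
We call these four conditions, together with the framework of Section \ref{Def}, the
\emph{standing assumptions}. They contain no rate of decay. The segment condition
holds if $\theta^*$ is an interior point or if $\Theta$ is convex, so zero ARCH
coefficients are allowed.

Let $q_t(\theta)=((Z_t-f^t_\theta)/S^t_\theta)^\ell+\ell\log S^t_\theta$, and put
\[
F=\E\,\partial^2q_0(\theta^*),\qquad
G=\E\big[\partial q_0(\theta^*)\,\partial q_0(\theta^*)^\top\big],\qquad
\lambda^*=\text{the largest eigenvalue of }F^{-1}G .
\]
We shall see that $F$ is positive definite. For Gaussian noise, $\lambda^*=2$.

To measure the memory, let $(\alpha_j^*)$ be any summable sequence with
$\alpha_j^*\ge\alpha_j(f_{\theta^*})+\alpha_j(S_{\theta^*})$, and set
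\begin{equation}\label{bn}
r_t=\sum_{j\ge t}\alpha^*_j,\qquad
R_n=\sum_{t=1}^nr_t=\sum_{j\ge1}\min(j,n)\,\alpha_j^*,\qquad
b_n=1+\frac{R_n^2}{n}.
\end{equation}
Since $r_t\to0$, we have $R_n=o(n)$ and $b_n=o(n)$.

\subsection{The minimal penalty}

\begin{theo}\label{th1}
Let the standing assumptions hold and let $\kappa_n=o(n)$.
\begin{enumerate}
\item If $\kappa_n/b_n\to\infty$, then
\[
\P(\widehat m=m^*)\to1\qquad\text{and}\qquad
\widehat\theta(\widehat m)-\theta^*=O_P\big(\sqrt{b_n/n}\,\big).
\]
\item Suppose that $\liminf\kappa_n/\log\log n>\lambda^*$ and that one of the
following holds:
\begin{enumerate}
\item $(\alpha_j^*)$ is nonincreasing and $\kappa_n/b_n\to\infty$;
\item $(\kappa_n)$ is nondecreasing and $\sum_t r_t/\sqrt{t\kappa_t}<\infty$.
\end{enumerate}
Then, almost surely, $\widehat m=m^*$ for all large $n$ and
$\widehat\theta(\widehat m)\to\theta^*$.
\end{enumerate}
\end{theo}

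\begin{remark}
Assumptions $K(\Theta)$ and $\widetilde K(\Theta)$ in \cite[Theorem 3.1]{BKK} imply
$\sum_tr_t/\kappa_t<\infty$ for the smallest choice of $\alpha^*$. Kronecker's lemma
then gives $R_n=o(\kappa_n)$. Part 1 replaces $R_n$ by $R_n\cdot(R_n/n)$, which is of
smaller order. The condition of \cite{K21} implies
$\sum_tr_t/\sqrt{t\LL t}<\infty$, so it is covered by 2(b). By 2(a), BIC is strongly
consistent at the exponent $\gamma=3/2$ as well.
\end{remark}

The next theorem shows that $b_n$ cannot be lowered, for any sequence of
coefficients. Let $\alpha_j^*\ge0$ be arbitrary, normalized by
$\sum_j\alpha^*_j=1$. For a known level $z_0\ge0$ and $\mathcal N(0,1)$ noise,
consider in Case I
\begin{equation}\label{exa}
\begin{gathered}
M_\theta=\sigma,\qquad
f_\theta(x)=z_0+\mu+\phi\sum_{j\ge1}\alpha_j^*\,|x_j-z_0|,\\
\theta=(\sigma,\phi,\mu)\in[\tfrac12,2]\times[-\tfrac34,\tfrac34]\times[-1,1],
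\qquad\theta^*=(1,\tfrac12,0),
\end{gathered}
\end{equation}
with $m^*=\{1,2\}$ and $\M=\{m^*,\{1,2,3\}\}$. The question is thus whether an
intercept is needed.

\begin{theo}\label{th2}
Let $u=0$. The family \eqref{exa} satisfies the standing assumptions, and the
following hold.
\begin{enumerate}
\item If $\liminf\kappa_n/b_n<\infty$, there is a $z_0$ for which
$\liminf\P(\widehat m=m^*)<1$.
\item If $z_0=0$, $b_n\to\infty$ and $\kappa_n=o(b_n)$, then
$\P(\widehat m=m^*)\to0$. Moreover $(n/R_n)(\widehat\phi(m^*)-\frac12)$ converges in
probability to a positive constant.
\end{enumerate}
Consequently, a penalty $\kappa_n=o(n)$ is consistent for all families that satisfy
the standing assumptions and
$\alpha_j(f_{\theta^*})+\alpha_j(S_{\theta^*})\le\alpha_j^*$ if and only if
$\kappa_n/b_n\to\infty$.
\end{theo}

\begin{remark}
BIC is therefore consistent over this class if and only if
$R_n=o(\sqrt{n\log n})$. For $\alpha^*_j\asymp j^{-\gamma}$, the sequence $b_n$ is
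bounded if $\gamma\ge3/2$, and $b_n\asymp n^{3-2\gamma}$ if $1<\gamma<3/2$. In the
second range, part 2 also shows that the QMLE of the true model need not be
$\sqrt n$-consistent. The central limit theorem stated for all $\gamma>1$ in the
arXiv version of \cite{BKK} thus needs a further restriction.
\end{remark}

\begin{remark}\label{remVar}
Assumption Var is not listed in \cite[Theorem 3.1]{BKK}, but Lemma 3 of that paper
uses it in a stronger form, along with Taylor's formula on segments. It cannot simply
be dropped. Let $X=\xi$ be standard Gaussian with distribution function $\Phi$, and
take $M=1$, $\Theta=[0,1]$, $\theta^*=0$, $\M=\{\emptyset,\{1\}\}$, $f_0=0$ and
\[
f_\theta(x)=c\,\exp(-1/\theta)\sin\big(2\pi\theta^{-2}\Phi(x_1)\big).
\]
For small $c>0$ all the other assumptions hold, and the memory is finite. Fix $N$ and
consider the parameters $\theta=(\lfloor(\log n)^2/4\rfloor+i)^{-1/2}$,
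$1\le i\le N$. Their amplitudes are equivalent to $c/\sqrt n$ and their sines are
orthogonal. By the central limit theorem for $1$-dependent arrays, the gains
$Q_n^{\pi_0}(0)-Q_n^{\pi_0}(\theta)$ converge jointly to $N$ independent
$\mathcal N(-c^2/2,2c^2)$ variables. As $N$ is arbitrary, the maximal gain tends to
infinity in probability. Hence some diverging penalty is inconsistent.
\end{remark}

\subsection{Model selection with a fitted past}
Put $a_j=\alpha_j(\Lambda,\Theta)$ and $\rho_n=n^{-1}\sum_j\min(j,n)\,a_j$, so that
$\rho_n\to0$.

\begin{theo}\label{th3}
Let the standing assumptions hold. In Case II, assume also that
$\E|\xi_0|^r<\infty$ for some $r>4$. Suppose that
\begin{equation}\label{sq}
\sum_{j\ge1}j\,(\alpha_j^*)^2<\infty .
\end{equation}
Take $k_n\ge\frac12\log n$, or else $k_n\ge k$ for a fixed $k$ such that
$\sqrt n\,\rho_n^{k+1}\to0$. Let $\kappa_n\to\infty$ and $\kappa_n=o(n)$.
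\begin{enumerate}
\item $\P(\widetilde m=m^*)\to1$ and
$\widetilde\theta(\widetilde m)-\theta^*=O_P(n^{-1/2})$.
\item If $\liminf\kappa_n/\log\log n>\lambda^*$, then, almost surely,
$\widetilde m=m^*$ for all large $n$ and
$\widetilde\theta(\widetilde m)-\theta^*=O(\sqrt{\log\log n/n})$.
\item If $\theta^*$ is interior to $\Theta(m^*)$, viewed as a subset of
$\R^{|m^*|}$, then
\[
\sqrt n\,\big(\widetilde\theta(\widetilde m)-\theta^*\big)_{i\in m^*}
\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,F_*^{-1}G_*F_*^{-1}\big),
\]
where $F_*$ and $G_*$ are the $m^*\times m^*$ blocks of $F$ and $G$.
\end{enumerate}
\end{theo}

\begin{remark}
Condition \eqref{sq} holds for every nonincreasing summable sequence, since then
$j\alpha^*_j\le\sum_i\alpha_i^*$. It covers all exponents $\gamma>1$, and also
$\alpha^*_j=1/(j\log^2(j+1))$. It does exclude some lacunary sequences, for which we
only have Theorem \ref{th1}. With $k_n=\lceil\frac12\log n\rceil$ and
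$\kappa_n=\log n$, no tuning constant depends on the memory. The limit in part 3 is
the one obtained when both $m^*$ and the infinite past are known.
\end{remark}

\section{Examples}\label{Ex}
In each example the standing assumptions are in force. As in \cite{BKK}, Assumption
Id excludes families in which an overfitted model is not identified.

\subsection{AR$(\infty)$ models}
Let $f_\theta(x)=\sum_j\psi_j(\theta)x_j$, let $M_\theta$ not depend on $x$, and let
$u=0$. Here $\E X_0=0$, so averaging over the true law of the past is the same as
replacing the past by zero. By Remark \ref{remAR} below, the conclusions of Theorem
\ref{th3} hold under \eqref{sq} for the \emph{ordinary} estimators $\widehat m$ and
$\widehat\theta$. Ordinary BIC is thus strongly consistent for centred AR$(\infty)$
models with any $\gamma>1$. This agrees with what is known for estimation in linear
models, where truncation is harmless even under long memory \cite{Ro,BT}. Theorem
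\ref{th2} shows that the conclusion fails when $x_j$ is replaced by $|x_j|$ and an
intercept is among the candidates.

\subsection{ARCH$(\infty)$ models}
Let $\widetilde H_\theta(y)=\psi_0(\theta)+\sum_{j\ge1}\psi_j(\theta)y_j$, with
$a_j=O(j^{-\gamma})$ and $1<\gamma<2$. Theorem \ref{th1} allows every diverging
penalty $\kappa_n=o(n)$ such that $\kappa_n/n^{3-2\gamma}\to\infty$. The new contrast
is explicit. If $\bar\nu_k$ is the mean of $\nu_k$, then
\[
S_\theta^{t,\pi_{k+1}}=\psi_0(\theta)+\sum_{j=1}^{t-1}\psi_j(\theta)X_{t-j}^2
+\frac{\bar\nu_k\,\psi_0(\theta_k)}{1-\bar\nu_k\sum_{j\ge1}\psi_j(\theta_k)}
\sum_{j\ge t}\psi_j(\theta).
\]
As $\rho_n=O(n^{1-\gamma})$, $k$ passes suffice when $\gamma>1+1/(2k+2)$. One pass is
enough for $\gamma>5/4$.

\subsection{Nonlinear models}
If $f_\theta$ and $S_\theta$ are sums of functions of a single lag, as in \eqref{exa}
or in threshold ARCH$(\infty)$ models, only the marginal law of the fitted process is
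needed. For general $f_\theta$ and $S_\theta$, the integrals in \eqref{crit} are
expectations under a known recursion and can be approximated by simulation. Theorem
\ref{th3} concerns their exact values.

\section{Proofs}\label{Pr}
We use the following classical results.
\begin{itemize}
\item[(T1)] \cite{Ra} If $(g_t)$ is a stationary ergodic sequence of continuous
functions on $\Theta$ and $\E\|g_0\|_\Theta<\infty$, then
$\|n^{-1}\sum_{t\le n}g_t-\E g_0\|_\Theta\to0$ a.s.
\item[(T2)] \cite{Bi,St} For stationary ergodic martingale differences $d_t$ with
variance $\sigma^2<\infty$, $n^{-1/2}\sum_{t\le n}d_t$ converges in law to
$\mathcal N(0,\sigma^2)$, and
$\limsup(2n\LL n)^{-1/2}\sum_{t\le n}d_t=\sigma$ a.s.
\item[(T3)] \cite{Fr} A martingale $(M_k)$ with $M_0=0$ and increments bounded by $b$
satisfies
$\P(\max_{k\le n}|M_k|\ge x,\ \langle M\rangle_n\le v)\le2\exp(-x^2/(2v+2bx))$.
\item[(T4)] (Efron--Stein, \cite[Theorem 3.1]{BLM}) Let $\Phi\in L^2$ be a function of
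independent variables, and let $\Phi^I$ be obtained by replacing those indexed by $I$
with independent copies. Then
$\E(\Phi-\Phi^I)^2\le\sum_{i\in I}\E(\Phi-\Phi^{\{i\}})^2$. For finite $I$ this is the
usual inequality, given the other variables. Countable $I$ follows by an $L^2$ limit.
\item[(T5)] \cite[Chapter 8]{LT} Sums of $n$ centred, square integrable i.i.d.\
elements of a separable Hilbert space are $O(\sqrt{n\LL n})$ a.s.
\end{itemize}
We also use a consequence of summation by parts. If $x_i\ge0$ and
$\sum_{i\le k}x_i\le ck$ for all $k\ge1$, then
\begin{equation}\label{abel}
\sum_{i\ge1}w_ix_i\le c\sum_{i\ge1}w_i
\qquad\text{for every nonincreasing sequence }w_i\ge0 .
\end{equation}
By the ergodic theorem, this applies to any stationary integrable $(x_i)$, with an
a.s.\ finite $c$.

Below, $C$ denotes a constant and $C_\omega$ an a.s.\ finite random variable. They may
change from line to line, and they never depend on $n,t,k,\theta$ or $\pi$.

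\subsection{Preliminary lemmas}
Let $\nu^*$ be the law of $\zeta_0$, so that $\int|z|\,\nu^*(dz)\le1$. Let
$\pi^*=\Pi(\theta^*,\nu^*)$ be the law of $(Z_0,Z_{-1},\dots)$. Define
\[
\eps(\pi)=\inf\sup_{i\ge0}\E|y_i-y_i'|,
\]
where the infimum is over all couplings of $y\sim\pi$ and $y'\sim\pi^*$. Put
$K=1+\E|Z_0|+\max_i|u_i|$ and $\PP=\{\pi:\eps(\pi)\le K\}$. Then $\pi_0,\pi^*\in\PP$,
and $\int|y_i|\,\pi(dy)\le2K$ for $\pi\in\PP$. Set
\[
\Delta_t^J=\sum_{j\ge J}a_j(|Z_{t-j}|+2K),\qquad
U_t=1+\|\Lambda_\theta(0)\|_\Theta+\Delta^1_t,\qquad W_t=(1+\xi_t^2)\,U_t^\ell .
\]
These sequences are stationary and ergodic. The variable $U_t$ is
$\F_{t-1}$-measurable and belongs to $L^{2\ell}$, so $W_t\in L^2$. Also
$\Delta^J_0\to0$ a.s.\ as $J\to\infty$. For all $\pi\in\PP$,
\begin{equation}\label{env}
\|\Lambda_\theta^t\|_\Theta\le U_t,\qquad\|\Lambda_\theta^{t,\pi}\|_\Theta\le U_t,\qquad
\|\Lambda_\theta^{t,\pi}-\Lambda_\theta^t\|_\Theta\le\Delta_t^J\quad(t\ge J).
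\end{equation}
By dominated convergence, differentiation along segments of $\Theta$ commutes with
integration against $\pi$.

Write $e=(z-f)/S$, $A=\partial f/S$ and $B=\partial S/S$. The gradient of
$q=e^\ell+\ell\log S$ is
\[
\partial q=\Gamma(e,A,B):=-\ell\,\{e^{\ell-1}A+(e^\ell-1)B\},
\]
where $A=0$ in Case II. Its Hessian is
\begin{align*}
\partial^2q&=2AA^\top+4e(AB^\top+BA^\top)+(6e^2-2)BB^\top
-2e\frac{\partial^2f}S-2(e^2-1)\frac{\partial^2S}S&&\text{in Case I},\\
\partial^2q&=(2e-1)BB^\top-(e-1)\frac{\partial^2S}S&&\text{in Case II}.
\end{align*}
Let $A_t,B_t$ be the values at $\theta^*$ computed with the true past, and let
$e_t^\pi,A_t^\pi,B_t^\pi$ be the values at $\theta^*$ computed with $\pi$. Then
$F=\E[2A_0A_0^\top+\ell^2B_0B_0^\top]$, which is positive definite by Var. Put
\[
\nabla_n^\pi=\partial Q_n^\pi(\theta^*)=\sum_{t=1}^n\Gamma(e_t^\pi,A_t^\pi,B_t^\pi),
\qquad N_n=\sum_{t=1}^n\Gamma(\zeta_t,A_t,B_t).
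\]
The terms of $N_n$ are stationary ergodic martingale differences with covariance $G$.
Applying (T2) to linear forms, and using finite nets of the unit sphere for the second
statement, we obtain
\begin{equation}\label{N}
n^{-1/2}N_n\xrightarrow{\ \mathcal L\ }\mathcal N(0,G),\qquad
\limsup_n\frac{N_n^\top F^{-1}N_n}{2n\LL n}=\lambda^*\quad\text{a.s.}
\end{equation}
Finally, two residuals $e=(z-f)/S$ and $e'=(z-f')/S'$ satisfy
\begin{equation}\label{res}
e'-e=\{f-f'+(S-S')\,e\}/S' .
\end{equation}

\begin{lemma}\label{l1}
Let $g(z,\lambda)$ be continuous on the set where the $S$-coordinate of $\lambda$ is
at least $s_0$ (and $z\ge0$ in Case II), with
$|g(z,\lambda)|\le C(1+|z|+|\lambda|)^{2\ell}$. Then
$\theta\mapsto\E g(Z_0,\Lambda^0_\theta)$ is continuous and
\[
\sup_{\pi\in\PP}\Big\|\frac1n\sum_{t=1}^ng(Z_t,\Lambda_\theta^{t,\pi})
-\E g(Z_0,\Lambda_\theta^0)\Big\|_\Theta\to0\quad\text{a.s.}
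\]
\end{lemma}
\begin{proof}
Continuity follows from dominated convergence. With $\Lambda^t_\theta$ in place of
$\Lambda^{t,\pi}_\theta$, the convergence is (T1). Let $\omega^J_t$ be the supremum of
$|g(Z_t,\lambda)-g(Z_t,\Lambda_\theta^t)|$ over $\theta\in\Theta$ and over $\lambda$
in the domain with $|\lambda-\Lambda^t_\theta|\le\Delta^J_t$. This sequence is
stationary, ergodic and bounded by $C(|Z_t|+U_t)^{2\ell}\in L^1$. By uniform
continuity on compact sets, $\omega_0^J\to0$ a.s., so $\E\omega_0^J\to0$. By
\eqref{env} and the ergodic theorem, the upper limit of the error made in replacing
$\Lambda^{t,\pi}_\theta$ by $\Lambda^t_\theta$ is at most $\E\omega^J_0$, uniformly in
$\theta$ and $\pi$. Let $J\to\infty$.
\end{proof}

The next lemma reduces the selection problem to the score at $\theta^*$. The gain over
\cite{BKK} comes from here: an error of size $R_n$ in the score changes the comparison
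of two correct models by about $R_n^2/n$, although it may change each contrast by
$R_n$.

\begin{lemma}\label{l2}
Let $\pi=\pi(n)$ be possibly random laws that a.s.\ belong to $\PP$ for large $n$. Let
$\theta_n(m)$ minimize $Q_n^\pi$ on $\Theta(m)$, and let $m_n$ minimize $C_n^\pi$, with
$\kappa_n=o(n)$.
\begin{enumerate}
\item If $m\subset\{1,\dots,d\}$ and $\theta^*\in\Theta(m)$, then a.s.\
$\theta_n(m)\to\theta^*$, and $|\theta_n(m)-\theta^*|\le C|\nabla_n^\pi|/n$ for large
$n$. Both statements hold uniformly in $\pi\in\PP$.
\item If $\nabla_n^\pi=o_P(\sqrt{n\kappa_n})$, then $\P(m_n=m^*)\to1$.
\item If $\liminf\kappa_n/\LL n>\lambda^*$ and
$\nabla_n^\pi-N_n=o(\sqrt{n\kappa_n})$ a.s., then a.s.\ $m_n=m^*$ for large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $x_\theta=(S^0_{\theta^*}/S^0_\theta)^\ell$, conditioning on $\F_{-1}$ gives
\[
\E q_0(\theta)-\E q_0(\theta^*)=\E\Big[x_\theta-\log x_\theta-1
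+\big((f^0_\theta-f^0_{\theta^*})/S^0_\theta\big)^2\Big].
\]
By Id this is positive for $\theta\ne\theta^*$. By Lemma \ref{l1}, for each compact
$\Theta'\subset\Theta\setminus\{\theta^*\}$ there is a $c>0$ such that, a.s.\ for large
$n$,
\begin{equation}\label{far}
\inf_{\Theta'}Q_n^\pi\ge Q_n^\pi(\theta^*)+cn\qquad\text{for all }\pi\in\PP .
\end{equation}

Next we bound the Hessian from below. For $L>0$, let $g_L=\partial^2q$ in Case I, and
\begin{equation}\label{gL}
g_L=\partial^2q-2(e-L)_+BB^\top\quad\text{in Case II}.
\end{equation}
In both cases $g_L$ has growth of degree $2\ell$, so Lemma \ref{l1} applies to it.
Moreover $\partial^2q\succeq g_L$, and $\E g_L(Z_0,\Lambda^0_{\theta^*})\to F$ as
$L\to\infty$. Fix $\eta\in(0,1)$. Choosing first $L$ and then a small open ball
$\mathcal B$ centred at $\theta^*$, we get, a.s.\ for large $n$,
$\partial^2Q_n^\pi\succeq(1-\eta)nF$ on $\mathcal B\cap\Theta$ for all $\pi\in\PP$.
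For $\theta=\theta^*+h\in\mathcal B\cap\Theta$, Taylor's formula yields
\begin{equation}\label{quad}
Q_n^\pi(\theta)-Q_n^\pi(\theta^*)\ge h^\top\nabla_n^\pi+\frac{(1-\eta)n}2\,h^\top Fh
\ge-\frac{(\nabla_n^\pi)^\top F^{-1}\nabla_n^\pi}{2(1-\eta)n}.
\end{equation}
If $\theta^*\in\Theta(m)$, then $Q_n^\pi(\theta_n(m))\le Q_n^\pi(\theta^*)$. Part 1
follows from \eqref{far} and the first inequality in \eqref{quad}.

We have $C_n^\pi(m^*)\le Q_n^\pi(\theta^*)+|m^*|\kappa_n$. If $m\in\M$ and
$\theta^*\notin\Theta(m)$, then \eqref{far} gives
$C_n^\pi(m)-C_n^\pi(m^*)\ge cn-d\kappa_n>0$ for large $n$. If $\theta^*\in\Theta(m)$ and
$m\neq m^*$, then $|m|\ge|m^*|+1$, and \eqref{quad} gives
\[
C_n^\pi(m)-C_n^\pi(m^*)\ge\kappa_n
-\frac{(\nabla_n^\pi)^\top F^{-1}\nabla_n^\pi}{2(1-\eta)n}.
\]
This proves part 2. For part 3, choose $\eta$ such that
$\lambda^*\limsup(\LL n/\kappa_n)<1-\eta$, and use \eqref{N}.
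\end{proof}

The following lemma adapts the truncation argument of de Acosta \cite{dA}.

\begin{lemma}\label{l3}
Let $(d_t)$ be $(\F_t)$-martingale differences with $|d_t|\le V_t$ for $t\ge J$, where
$V_t=V(\xi_t,\xi_{t-1},\dots)$ and $\|V_0\|_2\le\sigma$, $0<\sigma<\infty$. Then
$\limsup|\sum_{t\le n}d_t|/\sqrt{n\LL n}\le15\sigma$ a.s.
\end{lemma}
\begin{proof}
We may set $d_t=0$ for $t<J$. Let $x_t=\sqrt{t\LL t}$ and $y_t=\sigma\sqrt{t/\LL t}$.
Both sequences increase, and $\sum_{t\le N}1/x_t\le Cy_N/\sigma$. Hence
\[
\sum_tx_t^{-1}\,\E\big[V_0\one\{V_0>y_t\}\big]\le C\,\E V_0^2/\sigma<\infty .
\]
Put $d_t''=d_t\one\{V_t>y_t\}-\E[d_t\one\{V_t>y_t\}\mid\F_{t-1}]$. Then
$\sum_t|d''_t|/x_t<\infty$ a.s., and Kronecker's lemma gives
$\sum_{t\le n}d_t''=o(x_n)$.

Up to time $n$, the martingale $M_k=\sum_{t\le k}(d_t-d_t'')$ has increments bounded by
$2y_n$. By the ergodic theorem,
$\langle M\rangle_n\le\sum_{t\le n}\E[V_t^2\mid\F_{t-1}]\le2n\sigma^2$ for large $n$.
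By (T3),
\[
\P\Big(\max_{k\le n}|M_k|\ge10\sigma x_n,\ \langle M\rangle_n\le2n\sigma^2\Big)
\le2\exp\big(-\tfrac{100}{44}\LL n\big).
\]
This is summable along $n=2^i$. Since $x_{2n}/x_n\to\sqrt2$, the Borel--Cantelli lemma
completes the proof.
\end{proof}

Define
\[
D_t^\pi=|f^{t,\pi}_{\theta^*}-f^t_{\theta^*}|+|S^{t,\pi}_{\theta^*}-S^t_{\theta^*}|,
\qquad T_n^\pi=\sum_{t=1}^nD_t^\pi W_t .
\]

\begin{lemma}\label{l4}
Let $\pi\in\PP$ be nonrandom and independent of $n$. Then
$|\nabla_n^\pi-N_n|\le CT_n^\pi+|N'_n|$, where $N'_n=o_P(\sqrt n)$ and
$N_n'=o(\sqrt{n\LL n})$ a.s.
\end{lemma}
\begin{proof}
By \eqref{res},
\begin{equation}\label{ez}
|e^\pi_t-\zeta_t|\le CD_t^\pi(1+|\zeta_t|).
\end{equation}
By \eqref{env}, $D_t^\pi+|A_t^\pi|+|B_t^\pi|\le CU_t$. In Case I it follows that
$|(e_t^\pi)^2-\zeta_t^2|\le CD_t^\pi U_t(1+\xi_t^2)$. In both cases we get
\[
|\Gamma(e_t^\pi,A_t^\pi,B_t^\pi)-\Gamma(\zeta_t,A_t^\pi,B_t^\pi)|\le CD_t^\pi W_t .
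\]
What remains is $N'_n=\sum_{t\le n}d_t$, with
$d_t=\Gamma(\zeta_t,A_t^\pi-A_t,B_t^\pi-B_t)$. Since $\pi$ is nonrandom, $A_t^\pi$ and
$B_t^\pi$ are $\F_{t-1}$-measurable. The $d_t$ are therefore square integrable
martingale differences. For $t\ge J$, \eqref{env} gives
\[
|d_t|\le V_t^J:=C(1+\xi_t^2)\,U_t\min(1,\Delta_t^J),
\]
and $\|V_0^J\|_2\to0$ as $J\to\infty$ by dominated convergence. Thus
$\E|N_n'|^2=o(n)$. For the almost sure bound, apply Lemma \ref{l3} to each coordinate
and let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
We have
\begin{equation}\label{D0}
D_t^{\pi_0}\le\sum_{j\ge t}\alpha_j^*(|Z_{t-j}|+K).
\end{equation}
Hence $\|D_t^{\pi_0}\|_2\le Cr_t$, and $\E[D_t^{\pi_0}W_t]\le Cr_t$. So
$T_n^{\pi_0}=O_P(R_n)$. By Lemma \ref{l4} and \eqref{N},
\[
\nabla_n^{\pi_0}=O_P(\sqrt n+R_n)=O_P\big(\sqrt{nb_n}\big).
\]
Part 1 follows from parts 1 and 2 of Lemma \ref{l2}.

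By Lemmas \ref{l2} and \ref{l4}, part 2 holds as soon as
$T_n^{\pi_0}=o(\sqrt{n\kappa_n})$ a.s. Under (a), apply \eqref{abel} to \eqref{D0},
with $x_i=|Z_{1-i}|+K$ and $w_i=\alpha^*_{t+i-1}$. This gives
$D_t^{\pi_0}\le C_\omega r_t$ for all $t$. A second application, with $x_t=W_t$ and
$w_t=r_t\one\{t\le n\}$, gives $T_n^{\pi_0}\le C_\omega R_n=o(\sqrt{n\kappa_n})$. Under
(b), the series $\sum_tD_t^{\pi_0}W_t/\sqrt{t\kappa_t}$ has finite expectation, and
Kronecker's lemma applies. \qed

\subsection{Proof of Theorem \ref{th2}}
Put $Y_t=X_t-z_0$ and $V_t=\sum_j\alpha_j^*|Y_{t-j}|$. Then $Y_t=\frac12V_t+\xi_t$, so
the law of $Y$ does not depend on $z_0$. Let $v=\E|Y_0|=\E V_0>0$. If $j_0$ is the
first index with $\alpha^*_{j_0}>0$, then $V_0$ is nondegenerate given $\F_{-j_0-1}$.
This gives Id and Var, and also
\[
\tau:=1-v^2/\E V_0^2>0 .
\]
The other standing assumptions are immediate.

\smallskip\emph{Step 1: reduction to a regression.} Replacing the past by zero changes
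$V_t$ into $\widehat V_t=V_t-H_t$, where
\[
H_t=\sum_{j\ge t}\alpha_j^*(|Y_{t-j}|-z_0),\qquad\|H_t\|_2\le Cr_t .
\]
Thus $Y_t=\frac12\widehat V_t+y_t$, with $y_t=\xi_t+\frac12H_t$. By Lemma \ref{l2}, the
QMLE of each of the two models converges a.s.\ to the interior point $\theta^*$. For
large $n$ it is therefore the least squares estimator, and
$\widehat\sigma^2(m)\to1$ is the mean squared residual. The gain of the larger model
is
\[
\mathcal G_n:=\min_{\Theta(m^*)}Q_n^{\pi_0}-\min_\Theta Q_n^{\pi_0}
=n\log\frac{\widehat\sigma^2(m^*)}{\widehat\sigma^2(\{1,2,3\})}
=(1+o_P(1))\frac{(\sum_tw_ty_t)^2}{\sum_tw_t^2}.
\]
Here the sums run over $t\le n$, and $w_t=1-\beta_n\widehat V_t$, with
$\beta_n=\sum_t\widehat V_t/\sum_t\widehat V_t^2$, is the residual of the constant
regressor. If $\mathcal G_n>\kappa_n$, then $\widehat m\ne m^*$.

Since $\sum_t\E H_t^2=o(n)$, we have $\beta_n\to\beta:=v/\E V_0^2$ and
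$n^{-1}\sum_tw_t^2\to\tau=1-\beta v$ in probability. As $H_t$ is $\F_0$-measurable,
$\sum_t\xi_tH_t=o_P(\sqrt n)$. By (T2),
$\mathcal N_n:=(n\tau)^{-1/2}\sum_tw_t\xi_t$ converges in law to $\mathcal N(0,1)$.

\smallskip\emph{Step 2: the bias.} Let $\Xi_t$ denote either $1$ or $V_t$. We claim
that
\begin{equation}\label{bias}
\sum_tH_t\Xi_t=(v-z_0)\,\E[\Xi_0]\,R_n+o_P(R_n+\sqrt n),\qquad
\sum_tH_t^2=o_P(R_n+\sqrt n).
\end{equation}
If $R_n$ is bounded, both sums are $O_P(1)$ and the claim is clear. Suppose that
$R_n\to\infty$. The second statement follows from $\sum_{t\le n}r_t^2=o(R_n)$. For the
first, write
\[
\sum_tH_t\Xi_t=\sum_j\alpha_j^*\min(j,n)\,I_{j,\min(j,n)},\qquad
I_{j,N}=\frac1N\sum_{t=1}^N(|Y_{t-j}|-z_0)\,\Xi_t .
\]
The variables $I_{j,N}$ are bounded in $L^1$. Replace the two factors of the $t$-th
term by their conditional expectations given $(\xi_{t-j-J},\dots,\xi_{t-j})$ and
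$(\xi_{t-J},\dots,\xi_t)$ respectively. By the Cauchy--Schwarz inequality, the $L^1$
error tends to zero as $J\to\infty$, uniformly in $j$ and $N$. For $j>J$ the two new
factors are independent, so their product has mean $(v-z_0)\E\Xi_0$ and bounded
variance. Each product is independent of all but at most $3(2J+1)$ of the products.
The variance of their average is thus $O(J/N)$.

It follows that $I_{j,N}\to(v-z_0)\E\Xi_0$ in $L^1$ as $\min(j,N)\to\infty$. The
weights $\alpha_j^*\min(j,n)/R_n$ sum to one, and their mass on any bounded set of
indices tends to zero. This proves \eqref{bias}.

\smallskip\emph{Step 3: conclusion.} Since $w_t=1-\beta_nV_t+\beta_nH_t$, \eqref{bias}
gives $\sum_tw_tH_t=(v-z_0)\tau R_n+o_P(R_n+\sqrt n)$. Therefore
\begin{equation}\label{gain}
\mathcal G_n=(1+o_P(1))\Big(\mathcal N_n+\frac{(v-z_0)\sqrt\tau}2\,\frac{R_n}{\sqrt n}
+o_P\big(\sqrt{b_n}\big)\Big)^2 .
\end{equation}
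For part 1, take a subsequence along which $\kappa_n\le cb_n$ and
$R_n/\sqrt n\to x\in[0,\infty]$. If $x<\infty$, then $\kappa_n$ is bounded and
$\mathcal G_n$ converges in law to the square of a Gaussian variable of variance one.
So $\P(\mathcal G_n>\kappa_n)$ stays away from zero. If $x=\infty$, then
$\mathcal G_n/b_n\to(v-z_0)^2\tau/4$ in probability. Since $v$ and $\tau$ do not depend
on $z_0$, this limit exceeds $c$ for large $z_0$.

For part 2, \eqref{gain} gives $\mathcal G_n/b_n\to v^2\tau/4>0$, hence
$\P(\mathcal G_n>\kappa_n)\to1$. Finally $\sqrt n=o(R_n)$, and \eqref{bias} yields
\[
\widehat\phi(m^*)-\frac12=\frac{\sum_t\widehat V_ty_t}{\sum_t\widehat V_t^2}
=\Big(\frac{v^2}{2\,\E V_0^2}+o_P(1)\Big)\frac{R_n}n .
\]
The last assertion of the theorem combines part 1 with Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th3}}
We need two more lemmas. The first shows that averaging under the true law $\pi^*$
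leaves a square summable error. The second shows that $\Pi$ is Lipschitz at
$(\theta^*,\nu^*)$.

\begin{lemma}\label{l5}
Under \eqref{sq}, $\sum_t\E(D_t^{\pi^*})^2<\infty$. Consequently
$\sup_tD_t^{\pi^*}<\infty$ and $T_n^{\pi^*}=o(\sqrt n)$ a.s.
\end{lemma}
\begin{proof}
For a sequence $x=(x_k)_{k\ge0}$, let $|x|_1=\sum_k|x_k|$ and
$|x|_\diamond=(\sum_kkx_k^2)^{1/2}$. Sequences indexed by $j\ge1$ are given the value
zero at $j=0$. From $\sqrt k\le\sqrt j+\sqrt{k-j}$ and Young's inequality,
\begin{equation}\label{alg}
|x*y|_\diamond\le|x|_\diamond|y|_1+|x|_1|y|_\diamond .
\end{equation}

Let $(\xi_i')$ be an independent copy of $(\xi_i)$. With the notation of (T4), put
$\delta_k=\|Z_k-Z_k^{\{0\}}\|_2$, which vanishes for $k<0$. Let
$g_j=\alpha_j(f_{\theta^*})+\|\zeta_0\|_2\,\alpha_j(S_{\theta^*})$. Then $|g|_1<1$ by
\eqref{contr}, and $|g|_\diamond<\infty$ by \eqref{sq}. For $k\ge1$, \eqref{rec} and the
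independence of $\zeta_k$ from the past give $\delta_k\le(g*\delta)_k$. By induction
on $k$,
\[
\delta\le\delta_0\sum_{i\ge0}g^{*i}.
\]
By \eqref{alg}, $|g^{*i}|_\diamond\le i\,|g|_1^{i-1}|g|_\diamond$ for $i\ge1$. Hence
$|\delta|_1$, $|\delta|_\diamond$ and $|\alpha^**\delta|_\diamond$ are finite.

Let a prime indicate that all $\xi_i$ with $i\le0$ have been replaced by $\xi_i'$. Let
$\Psi$ be $f_{\theta^*}$ or $S_{\theta^*}$. Replacing only $\xi_i$ changes $\Psi^t$ by
at most $(\alpha^**\delta)_{t-i}$ in $L^2$. For $t\ge1$, (T4) therefore gives
\[
\varphi_t^2:=\E(Z_t-Z_t')^2\le\sum_{k\ge t}\delta_k^2,\qquad
\chi_t^2:=\E\big(\Psi^t-(\Psi^t)'\big)^2\le\sum_{k\ge t}(\alpha^**\delta)_k^2 .
\]
Thus $\sum_t\varphi_t^2\le|\delta|_\diamond^2$ and
$\sum_t\chi_t^2\le|\alpha^**\delta|_\diamond^2$.

The sequence $(Z_0',Z_{-1}',\dots)$ has law $\pi^*$ and is independent of $(\xi_i)$.
Hence
\[
\Psi^{t,\pi^*}=\E\big[\Psi(Z_{t-1},\dots,Z_1,Z_0',Z_{-1}',\dots)\mid(\xi_i)_{i\in\Z}\big].
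\]
The variable inside this expectation differs from $(\Psi^t)'$ by at most
$\sum_{j<t}\alpha_j^*|Z_{t-j}-Z'_{t-j}|$. By Jensen's inequality,
\[
\|\Psi^t-\Psi^{t,\pi^*}\|_2\le\chi_t+\sum_{j<t}\alpha_j^*\varphi_{t-j}.
\]
The right side is square summable by Young's inequality. This proves the first
assertion.

In particular $\sum_t(D_t^{\pi^*})^2<\infty$ a.s. For every $J$, the Cauchy--Schwarz
inequality and the ergodic theorem give
\[
\limsup_nn^{-1/2}\,T_n^{\pi^*}\le\|W_0\|_2\Big(\sum_{t>J}(D_t^{\pi^*})^2\Big)^{1/2}.
\]
Let $J\to\infty$.
\end{proof}

Let $\W$ be the Wasserstein distance of order one between laws on $\R$.

\begin{lemma}\label{l6}
For $\theta\in\Theta$ close enough to $\theta^*$, and for all $\nu$ with
$\int|z|\,\nu(dz)\le1$,
\[
\eps(\Pi(\theta,\nu))\le C\big(|\theta-\theta^*|+\W(\nu,\nu^*)\big).
\]
\end{lemma}
\begin{proof}
Take i.i.d.\ pairs $(\zeta_t,\zeta_t')$ with marginals $\nu^*$ and $\nu$ such that
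$\E|\zeta_0-\zeta_0'|=\W(\nu,\nu^*)$. Let $Z$ and $Y$ be the solutions that they drive,
with parameters $\theta^*$ and $\theta$. The pair $(Z,Y)$ is stationary, and
$x=\E|Y_0-Z_0|$ is finite. Write $\mathbf Y=(Y_{-1},Y_{-2},\dots)$, and similarly
$\mathbf Z$. Then
\begin{align*}
Y_0-Z_0={}&(f_\theta-f_{\theta^*})(\mathbf Y)+(S_\theta-S_{\theta^*})(\mathbf Y)\,\zeta_0'\\
&+f_{\theta^*}(\mathbf Y)-f_{\theta^*}(\mathbf Z)
+\big(S_{\theta^*}(\mathbf Y)-S_{\theta^*}(\mathbf Z)\big)\zeta_0'
+S_{\theta^*}(\mathbf Z)\,(\zeta'_0-\zeta_0).
\end{align*}
The pair $(\zeta_0,\zeta_0')$ is independent of $(\mathbf Y,\mathbf Z)$, and
$\E|\zeta_0'|\le1$. Also $\E\|\Lambda_\theta(\mathbf Y)\|_\Theta\le C(1+x)$. With
$c^*=\sum_j(\alpha_j(f_{\theta^*})+\alpha_j(S_{\theta^*}))<1$, we obtain
\[
x\le C|\theta-\theta^*|(1+x)+c^*x+C\,\W(\nu,\nu^*).
\]
When $C|\theta-\theta^*|\le(1-c^*)/2$, this gives the stated bound for $x$. Finally
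$\eps(\Pi(\theta,\nu))\le x$.
\end{proof}

We now prove the theorem. Write $x_n=O^\star(\sqrt n)$ when both $x_n=O_P(\sqrt n)$ and
$x_n=O(\sqrt{n\LL n})$ a.s., and define $o^\star(\sqrt n)$ in the same way. By
\eqref{N} and Lemmas \ref{l4} and \ref{l5},
\begin{equation}\label{oracle}
N_n=O^\star(\sqrt n),\qquad\nabla_n^{\pi^*}-N_n=o^\star(\sqrt n).
\end{equation}

\emph{Step 1: the law of the noise.} Let $\nu^{(n)}$ be the empirical law of
$\zeta_1,\dots,\zeta_n$, and let $P$ be the distribution function of $\zeta_0$. In both
cases $\E|\zeta_0|^{2+c}<\infty$ for some $c>0$. The functions
$h_t=\one\{\zeta_t\le\cdot\}-P$ are centred i.i.d.\ elements of
$\mathcal H=L^2(\R,(1+|x|)^{1+c}dx)$, and
\[
\E\|h_0\|_{\mathcal H}^2=\int P(x)(1-P(x))(1+|x|)^{1+c}\,dx<\infty .
\]
By the Cauchy--Schwarz inequality,
$n\W(\nu^{(n)},\nu^*)=\int|\sum_{t\le n}h_t|\le C\|\sum_{t\le n}h_t\|_{\mathcal H}$.
This is $O^\star(\sqrt n)$, by a variance computation and (T5). Hence
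\begin{equation}\label{eta}
\eta_n:=\frac{|\nabla_n^{\pi^*}|+T_n^{\pi^*}}n+\W(\nu^{(n)},\nu^*)
\qquad\text{satisfies}\qquad n\eta_n=O^\star(\sqrt n).
\end{equation}

\emph{Step 2: bounds that are uniform in $\pi$.} The laws $\pi_k$ depend on the whole
sample, so we need pathwise bounds. Let $\bar r_t=\sum_{j\ge t}a_j$, so that
$\sum_{t\le n}\bar r_t=n\rho_n$. By the definition of $\eps$ and by \eqref{abel},
\begin{equation}\label{pipi}
\|\Lambda_\theta^{t,\pi}-\Lambda_\theta^{t,\pi^*}\|_\Theta\le\bar r_t\,\eps(\pi),\qquad
\sum_{t\le n}\bar r_tW_t\le C_\omega n\rho_n .
\end{equation}
For $\pi\in\PP$, Lemma \ref{l5} gives
$D_t^\pi\le D_t^{\pi^*}+2\bar r_t\eps(\pi)\le C_\omega$. Inequality \eqref{ez} holds
pathwise for every $\pi$. Together with \eqref{res} and \eqref{env}, it yields
\begin{gather*}
|e_t^\pi|\le C_\omega(1+|\zeta_t|),\qquad
|e_t^\pi-e_t^{\pi^*}|\le C_\omega\bar r_t\,\eps(\pi)(1+|\zeta_t|),\\
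|A_t^\pi-A_t^{\pi^*}|+|B_t^\pi-B_t^{\pi^*}|\le C\bar r_t\,\eps(\pi)\,U_t .
\end{gather*}
The $t$-th terms of $\nabla_n^\pi$ and $\nabla_n^{\pi^*}$ thus differ by at most
$C_\omega\bar r_t\eps(\pi)W_t$. By \eqref{pipi},
\begin{equation}\label{lip}
|\nabla_n^\pi-\nabla_n^{\pi^*}|\le C_\omega\,n\rho_n\,\eps(\pi)
\qquad\text{for all }\pi\in\PP .
\end{equation}
For $\theta\in\Theta$ near $\theta^*$, \eqref{res} and the mean value inequality also
give
\begin{equation}\label{eth}
|e_\theta^{t,\pi}-e_t^\pi|\le C_\omega|\theta-\theta^*|\,U_t(1+|\zeta_t|).
\end{equation}
We have $U_t(1+|\zeta_t|)\le2W_t$. So \eqref{eth}, \eqref{ez} and \eqref{pipi} imply
\begin{equation}\label{resid}
\frac1n\sum_{t=1}^n|e_\theta^{t,\pi}-\zeta_t|
\le C_\omega\Big(|\theta-\theta^*|+\frac{T_n^{\pi^*}}n+\rho_n\eps(\pi)\Big).
\end{equation}

\emph{Step 3: each pass contracts.} Put $\eps_k=\eps(\pi_k)$. The following holds a.s.\
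for all $n$ beyond a random index that does not depend on $k$. Suppose that
$\eps_k\le K$. Apply part 1 of Lemma \ref{l2} with $m=\{1,\dots,d\}$. It shows that
$\theta_k$ is close to $\theta^*$ and, with \eqref{lip}, that
\[
|\theta_k-\theta^*|\le C_\omega(\eta_n+\rho_n\eps_k).
\]
Let $\nu_k^\circ$ be the empirical law of the residuals $e_{t,k}$ before rescaling. By
\eqref{resid},
\[
\W(\nu_k^\circ,\nu^*)\le\frac1n\sum_{t=1}^n|e_{t,k}-\zeta_t|+\W(\nu^{(n)},\nu^*)
\le C_\omega(\eta_n+\rho_n\eps_k).
\]
Since $\int|z|\,\nu^*(dz)\le1$, the rescaling costs
\[
\W(\nu_k,\nu_k^\circ)\le\Big(\int|z|\,\nu_k^\circ(dz)-1\Big)_+\le\W(\nu_k^\circ,\nu^*).
\]
Lemma \ref{l6} now provides an a.s.\ finite $C_1$, independent of $n$ and $k$, such
that
\[
\eps_k\le K\quad\Longrightarrow\quad\eps_{k+1}\le C_1(\eta_n+\rho_n\eps_k).
\]
For large $n$ we have $C_1\eta_n\le K/2$ and $C_1\rho_n\le1/3$. As $\eps_0\le K$,
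induction shows that, for all $k$,
\[
\pi_k\in\PP\qquad\text{and}\qquad\eps_k\le2C_1\eta_n+K(C_1\rho_n)^k .
\]
Inserting this in \eqref{lip} gives
\[
|\nabla_n^{\pi_{k_n}}-\nabla_n^{\pi^*}|
\le C_\omega\,\rho_n\,n\eta_n+C_\omega\,n\rho_n(C_1\rho_n)^{k_n}.
\]
The first term is $o^\star(\sqrt n)$, by \eqref{eta} and $\rho_n\to0$. The second is
$o(\sqrt n)$ a.s.\ under either condition on $k_n$. Indeed
$(C_1\rho_n)^{k_n}\le n^{-1/2}$ if $k_n\ge\frac12\log n$, and
$(C_1\rho_n)^{k_n}\le C_1^k\rho_n^k$ if $k_n\ge k$. With \eqref{oracle}, we conclude
that
\begin{equation}\label{key}
\nabla_n^{\pi_{k_n}}=N_n+o^\star(\sqrt n).
\end{equation}
Parts 1 and 2 of the theorem follow from \eqref{key}, \eqref{N} and Lemma \ref{l2}.

\smallskip\emph{Step 4: asymptotic normality.} By part 1 we may replace $\widetilde m$
by $m^*$. Put $\pi=\pi_{k_n}$ and
$h_n=\widetilde\theta(m^*)-\theta^*=O_P(n^{-1/2})$. With probability tending to one,
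$\widetilde\theta(m^*)$ is interior to $\Theta(m^*)$, and then
\[
\big(\nabla_n^\pi+nF_nh_n\big)_{i\in m^*}=0,\qquad
F_n=\frac1n\int_0^1\partial^2Q_n^\pi(\theta^*+sh_n)\,ds .
\]
By \eqref{key} and \eqref{N}, it is enough to prove that $F_n\to F$ in probability. In
Case I this follows from Lemma \ref{l1}.

In Case II, Lemma \ref{l1} handles the part $g_L$ of the Hessian, and we must bound the
remainder in \eqref{gL}. Since $(U_t)$ is stationary and square integrable,
$\max_{t\le n}U_t=o(\sqrt n)$ a.s. Hence $|h_n|\max_{t\le n}U_t=o_P(1)$. Let
$\epsilon>0$. By \eqref{eth} and the bound on $e_t^\pi$ in Step 2, there is a constant
$c$ such that, for large $n$ and with probability at least $1-\epsilon$,
\[
e^{t,\pi}_{\theta^*+sh_n}\le c(1+\zeta_t)\qquad\text{for all }t\le n,\ s\in[0,1].
\]
On this event the remainder contributes at most
$Cn^{-1}\sum_{t\le n}(c(1+\zeta_t)-L)_+U_t^2$ to $F_n$. This converges a.s.\ to
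$C\,\E(c(1+\zeta_0)-L)_+\,\E U_0^2$, which tends to zero as $L\to\infty$. Letting
$n\to\infty$, then $L\to\infty$, then $\epsilon\to0$, we get $F_n\to F$ in probability.
\qed

\begin{remark}\label{remAR}
In Case I, the three conclusions were deduced from \eqref{key} and $\pi\in\PP$ alone.
By \eqref{oracle}, they also hold for the contrast $Q_n^{\pi^*}$. For the centred
AR$(\infty)$ models of Section \ref{Ex}, this contrast equals $Q_n^{\pi_0}$ with $u=0$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Ak} H. Akaike. Information theory and an extension of the maximum likelihood
principle. \emph{Second International Symposium on Information Theory} (1973),
267--281.
\bibitem{BBM} R. T. Baillie, T. Bollerslev and H. O. Mikkelsen. Fractionally integrated
generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 74
(1996), 3--30.
\bibitem{BKK} J.-M. Bardet, K. Kamila and W. Kengne. Consistent model selection criteria
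and goodness-of-fit test for affine causal processes. arXiv:1907.09762 (2019). Revised
version in \emph{Electron. J. Stat.} 14 (2020), 2009--2052. Numbering refers to the
arXiv version.
\bibitem{BKK23} J.-M. Bardet, K. Kare and W. Kengne. Efficient and consistent model
selection procedures for time series. \emph{Bernoulli} 29 (2023), 2652--2690.
\bibitem{BT} J.-M. Bardet and Y. G. Tchabo Mbienkeu. Quasi-maximum likelihood estimation
of long-memory linear processes. arXiv:2310.14711.
\bibitem{BW} J.-M. Bardet and O. Wintenberger. Asymptotic normality of the quasi-maximum
likelihood estimator for multidimensional causal processes. \emph{Ann. Statist.} 37
(2009), 2730--2759.
\bibitem{Bi} P. Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc.
Amer. Math. Soc.} 12 (1961), 788--792.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.
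\bibitem{dA} A. de Acosta. A new proof of the Hartman--Wintner law of the iterated
logarithm. \emph{Ann. Probab.} 11 (1983), 270--276.
\bibitem{DK} M. L. Diop and W. Kengne. Inference and model selection in general causal
time series with exogenous covariates. arXiv:2102.02870.
\bibitem{DW} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite
memory. \emph{Stochastic Process. Appl.} 118 (2008), 1997--2013.
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}
3 (1975), 100--118.
\bibitem{GSS} I. Grublyt\.e, D. Surgailis and A. \v Skarnulis. Quasi-MLE for quadratic
ARCH model with long memory. arXiv:1509.06422.
\bibitem{HQ} E. J. Hannan and B. G. Quinn. The determination of the order of an
autoregression. \emph{J. Roy. Statist. Soc. B} 41 (1979), 190--195.
\bibitem{JN} S. Johansen and M. \O. Nielsen. The role of initial values in conditional
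sum-of-squares estimation of nonstationary fractional time series models.
\emph{Econometric Theory} 32 (2016), 1095--1139.
\bibitem{K21} W. Kengne. Strong consistent model selection for general causal time
series. arXiv:2008.08778.
\bibitem{K22} W. Kengne. Some asymptotic results for time series model selection.
arXiv:2201.13273.
\bibitem{Ku} A. Y. C. Kuk. Asymptotically unbiased estimation in generalized linear
models with random effects. \emph{J. Roy. Statist. Soc. B} 57 (1995), 395--407.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer,
1991.
\bibitem{Me} E. F. Mendes. Consistent order selection under non-identifiability and
dependence. arXiv:2609.23220.
\bibitem{Ra} R. Ranga Rao. Relations between weak and uniform convergence of measures
with applications. \emph{Ann. Math. Statist.} 33 (1962), 659--680.
\bibitem{Ro} P. M. Robinson. Conditional-sum-of-squares estimation of models for
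stationary time series with long memory. arXiv:math/0702782.
\bibitem{RZ} P. M. Robinson and P. Zaffaroni. Pseudo-maximum likelihood estimation of
ARCH$(\infty)$ models. \emph{Ann. Statist.} 34 (2006), 1049--1074.
\bibitem{Sc} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.} 6
(1978), 461--464.
\bibitem{St} W. F. Stout. The Hartman--Wintner law of the iterated logarithm for
martingales. \emph{Ann. Math. Statist.} 41 (1970), 2158--2160.
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc.
Natl. Acad. Sci. USA} 102 (2005), 14150--14154.
\end{thebibliography}
\end{document}
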